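# Identifying Causal Variables with Instantaneous Effects: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theorem for iCITRIS (Lippe et al., 2023) asserts that temporal sequences with partially-perfect interventions determine the minimal causal variables and their causal graph. We show that the theorem is false under its printed assumptions, so it cannot be proved at full strength. In a faithful system of two scalar variables, an optimal model reverses the only edge. We then replace the symmetry-breaking assumption, measure information content by dimension, and give a short proof of the entire conclusion. The corrected theorem covers multidimensional variables of unknown dimension, intervention-independent parts, observation noise, and both instantaneous and temporal edges. Its proof uses density ratios, independence and elementary calculus.

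## 1 Introduction

Causal representation learning seeks the latent variables behind high-dimensional observations, together with the graph that relates them. In a video, an effect may follow its cause before the next frame is recorded. The variables of one frame then remain dependent given the previous frame, and a learner must distinguish this dependence from the mixing caused by the observation function.

Lippe et al. (2023, Theorem 3.4) address this problem with interventions that have known targets and cut instantaneous edges. Their argument compares entropies, goes through several experimental designs, and ends with a separate causal discovery stage. Our aim is a simpler proof, but the statement must first be repaired. We contribute the following:

- We give a counterexample that satisfies the assumptions of the original theorem (Proposition 3.1).
- We prove the original conclusion under a different symmetry-breaking assumption (Theorem 3.3). The proof needs no entropy inequalities and no case analysis over designs. Both graphs are read off from an identity between mechanisms.
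- We verify the new assumption for Gaussian systems with nonlinear effects on arbitrary instantaneous graphs (Proposition 4.1).

**Related Work.** The setting and the selection rule are due to Lippe et al. (2022; 2023). Comparing regimes to cancel the unknown Jacobian is standard. Wendong et al. (2023) use it when the graph is known, and von Kügelgen et al. (2023) and Varıcı et al. (2024) use it with two interventions per scalar variable. Our plan, which first obtains a triangular map and then makes it diagonal, follows Wendong et al. Our rank conditions are versions of their interventional discrepancy. The monotonicity argument for scalars comes from Brehmer et al. (2022).

Yao et al. (2025) give the closest streamlined treatment. They identify invariant blocks of known dimension, including in temporal settings, and treat graph recovery separately. Part (a) of our assumption adapts their Definition 2.1(ii) to noisy observations. For two variables with one intervention each, von Kügelgen et al. impose a genericity condition, and our counterexample is fine-tuned in the way that condition is meant to exclude. Other results use sparsity in place of interventions (Li et al., 2024), or paired samples (Cao et al., 2026). None of these results is used in our proofs.

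## 2 Background and Definitions

We restate the setting of Lippe et al. (2023), called iTRIS. Throughout, densities are positive and smooth in all arguments, and changes of variables are diffeomorphisms.

### 2.1 Intervened sequences with instantaneous effects

Since the observation function is invertible, we identify an observation with its state
$$x=(e,c_0,c_1,\dots,c_K)\in\mathbb R^d .$$
For $i\ge1$, the block $c_i\in\mathbb R^{d_i}$ is the $i$-th minimal causal variable, that is, the intervention-dependent part of the causal variable $C_i$. The block $c_0$ collects the intervention-independent parts, and $e$ is observation noise. We write $c=(c_0,\dots,c_K)$ and $n=\dim(e,c_0)$, which may be zero.

The previous state $u$ has full support. The intervention variables $I=(I_1,\dots,I_K)$ are observed and independent of $u$. Given $u$ and the *pattern* $I=a\in\{0,1\}^K$, the state has the law $P_{u,a}$ with density
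$$\nu(e)\,q_0(c_0\mid u)\prod_{i=1}^K q_i(c_i\mid u)^{a_i}\;p_i(c_i\mid c_{\mathrm{pa}(i)},u)^{1-a_i}.\tag{1}$$
The instantaneous parents $\mathrm{pa}(i)$ form an acyclic graph $G$ on $\{0,\dots,K\}$ in which $0$ has no parents. Interventions are *partially perfect*: $q_i$ may depend on the past but has no instantaneous parents. No mechanism depends on the noise.

Lippe et al. (2023, Section 2.1) assume that the graph, with the intervention variables included, is faithful. We need only two consequences.

- **(F1)** The parents of $c_i$, in either time step, are exactly the blocks on which $p_i$ or $q_i$ depends.
- **(F2)** For each $i$, two of the patterns that occur differ only in position $i$.

If (F2) failed, $I_i$ would be a function of the other intervention variables. Given those, it would be independent of its child $C_i$, contrary to faithfulness. Single-target interventions together with an observational regime satisfy (F2).

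### 2.2 Models and the identifiability class

A *model* has coordinates $z=(z_0,\dots,z_K)$ on $\mathbb R^d$, with freely chosen block dimensions $m_i\ge0$. It also has an acyclic graph $\hat G$ in which $0$ has no parents, and a prior
$$\hat q_0(z_0\mid u)\prod_{i=1}^K \hat q_i(z_i\mid u)^{a_i}\;\hat p_i(z_i\mid z_{\widehat{\mathrm{pa}}(i)},u)^{1-a_i}.\tag{2}$$
The temporal parents of $z_i$ are the previous $z$-blocks on which $\hat p_i$ or $\hat q_i$ depends.

A model is *exact* if it induces $P_{u,a}$ for every $u$ and every pattern that occurs. The true model, with $z_0=(e,c_0)$ and $z_i=c_i$, is exact. With unlimited data, the maximizers of the likelihood are therefore the exact models.

**Definition 2.1.** A model *identifies* the system if, for every $i\ge1$:

- $c_i=T_i(z_i)$ for an invertible map $T_i$;
- for every $j\ge0$ and either time step, $z_j$ is a parent of $z_i$ if and only if $c_j$ is a parent of $c_i$.

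**Definition 2.2.** An exact model is *optimal* if it maximizes the information content of $z_0$ among exact models and, subject to this, minimizes the number of edges of $\hat G$.

Information content needs an interpretation. The original formula is $-\int p\log(p/m)$, where $m$ is the image of a fixed probability measure. This is minus a Kullback–Leibler divergence, so an empty $z_0$ maximizes it, contrary to its intended use. We instead use the dimension $m_0$, the leading coefficient in the entropy of a fine quantization (Rényi, 1959). This choice plays no role in Proposition 3.1.

## 3 Identifying the Causal Variables and Their Graph

We first show why the original assumptions do not suffice, and then state the corrected theorem.

### 3.1 Obstacles to identifiability

The original theorem claims that every optimal model identifies the system, provided that no $I_i$ is a function of a single other $I_j$. It relies on a symmetry-breaking condition, Assumption 4 of Lippe et al. (2023). This requires that no smooth invertible transformation of $C_i$, other than the identity, preserve its mechanism for all values of its parents and of $I_i$. The transformation may depend on the other current variables.

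Consider independent time steps and independent fair coins $I_1,I_2$. Let the observation $(s,y)\in(-1,1)^2$ have density
$$\tfrac14\Big(1+\frac{sy}2\Big)\big(1+\varphi(s)\big)^{1-a_1}\big(1+\varphi(y)\big)^{1-a_2},\qquad \varphi(s)=\frac{5s^3-3s}{4}.\tag{3}$$
This is a system with graph $C_1\to C_2$ and perfect interventions, in the variables
$$C_1=s,\qquad C_2=y+\frac{s(y^2-1)}4 .$$
Yet (3) is unchanged when $(s,a_1)$ and $(y,a_2)$ are exchanged. A model with the opposite edge therefore fits equally well.

**Proposition 3.1.** *The system (3) satisfies the assumptions of Theorem 3.4 of Lippe et al. (2023). It has an optimal model that reverses the edge $C_1\to C_2$ and does not recover $C_2$.*

The details are in Appendix A.6. The gap in the original argument lies in its Appendix D.5.2. The likelihood forces the ratio $q_i/p_i$ to be a function of $z_i$, its parents and the past. It need not force $c_i$ to be a function of $z_i$.

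Temporal dependence alone does not repair the theorem. Suppose that $c_i\in\mathbb R^2$ has an instantaneous parent $c_j$ and no instantaneous child, and that $q_i=\mathcal N(0,\mathrm{Id})$. Following an idea of Brehmer et al. (2022), rotate $c_i$ through an angle equal to a coordinate of $c_j$. This entangles the two variables but gives an exact model with the true $G$ and the true $z_0$, however $p_i$ depends on the past.

### 3.2 The corrected identifiability theorem

The stated purpose of the symmetry condition is to turn distributional independence into functional independence. We replace it by the following condition on the true system.

**Assumption 3.2.** For every $i\ge1$:

- **(a)** Let $Y$ be a smooth vector-valued function of the state whose law under $P_{u,a}$ is unchanged by flipping $a_i$, for all $u$ and all $a\in\{0,1\}^K$. Then the law of $Y(e,c)$, for fixed $c$ and $e\sim\nu$, does not depend on $c_i$.
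- **(b)** For a dense set of $c$, the vectors $\nabla_{c_i}\log(q_i/p_i)$ span $\mathbb R^{d_i}$ as $u$ varies.
- **(c)** If $d_i\ge2$, then for a dense set of $c_i$, the vectors $\nabla_{c_i}\log\big(q_i(c_i\mid u)/q_i(c_i\mid u')\big)$ span $\mathbb R^{d_i}$ as $u,u'$ vary.

Without noise, (a) says that a feature whose distribution never responds to $I_i$ does not involve $c_i$. It cannot be dropped, because the system (3) satisfies (b) and (c). Part (b) says that the intervention is felt in every direction of $c_i$. Part (c) excludes the rotation above.

**Theorem 3.3.** *If a system (1) satisfies (F1), (F2) and Assumption 3.2, then every optimal model identifies it. The maps $T_i$ are diffeomorphisms.*

The proof in Appendices A.1–A.5 has four steps. First, density ratios show that the model is correct even on patterns that never occur. Second, the change of coordinates is triangular. Third, it is diagonal, because intervening on all variables makes both sets of blocks independent. Finally, the mechanisms coincide, and so do their parents.

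## 4 Examples

### 4.1 Gaussian systems

Let $\theta=(\theta_0,\dots,\theta_K)$ be any smooth map from the previous causal variables onto the space of values of $c$. Take any acyclic $G$ as in (1), any noise $\nu$ and any smooth functions $f_i$. Set
$$q_0=\mathcal N(\theta_0,\mathrm{Id}),\qquad p_i=\mathcal N\big(\theta_i+f_i(c_{\mathrm{pa}(i)}),\mathrm{Id}\big),\qquad q_i=\mathcal N(\beta\theta_i,\mathrm{Id}).$$

**Proposition 4.1.** *Assumption 3.2 holds in each of the following cases:*

1. *$\beta\notin\{0,1,-1\}$, with blocks of any dimension;*
2. *$\beta=0$, the variables $c_1,\dots,c_K$ are scalar, and each $f_i$ is strictly increasing in each of its arguments among them.*

The second case consists of perfect interventions. The proof is in Appendix A.7.

### 4.2 Designs that violate (F2)

The original pairwise condition on the intervention variables follows from (F2), but cannot replace it. Take three scalars with $c\sim\mathcal N(u+\lambda a,\mathrm{Id})$, where $\lambda=u_1+u_2+u_3$. Intervene on exactly one of them, chosen uniformly, at each step. The pairwise condition holds, and so does Assumption 3.2 (Appendix A.7).

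The reflection $R=\mathrm{Id}-\frac23\mathbf 1\mathbf 1^{\top}$ satisfies $Ra=a-\frac23\mathbf 1$ on the three patterns. Hence $z=Rc$ gives an entangled exact model. Like the true model, it has no instantaneous edges and an empty $z_0$, so the selection rule cannot tell the two apart.

## 5 Conclusion and Discussion

The iCITRIS theorem fails as printed, but its conclusion has a short proof under Assumption 3.2, with information content measured by dimension. This assumption excludes systems that the original admits, as any repair must. We do not claim that it is the weakest possible. Parts (b) and (c) can be checked by differentiation, whereas (a) is global. It would be useful to have criteria for (a) beyond Gaussian mechanisms.

## Appendix A: Proofs

### A.1 Preliminaries

**Lemma A.1.** *Let $F:\mathbb R^m\to\mathbb R^r$ and $H:\mathbb R^l\to\mathbb R^r$ be smooth. If $F(x)\in H(\mathbb R^l)$ for almost every $x$, then $DF$ has rank at most $l$ everywhere.*

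*Proof.* Otherwise, some $l+1$ components of $F$ form a submersion on an open set. The same components of $H$ have a null image in $\mathbb R^{l+1}$. The preimage of a null set under a submersion is null, a contradiction. ∎

Fix an optimal model. Renumber the variables so that $0,1,\dots,K$ is a topological order of $\hat G$. We write $z_{\le k}=(z_0,\dots,z_k)$, and similarly for other ranges and for $c$.

### A.2 Theorem 3.3, Step 1: The model fits every pattern

Divide the densities of the two patterns given by (F2). The Jacobian and all other mechanisms cancel, leaving
$$\frac{q_i(c_i\mid u)}{p_i(c_i\mid c_{\mathrm{pa}(i)},u)}=\frac{\hat q_i(z_i\mid u)}{\hat p_i(z_i\mid z_{\widehat{\mathrm{pa}}(i)},u)}.\tag{4}$$
Flipping any $a_i$ thus multiplies (1) and (2) by the same factor, so the model induces $P_{u,a}$ for all $a\in\{0,1\}^K$.

Put $Q_u=P_{u,(1,\dots,1)}$. Under $Q_u$, the blocks $e,c_0,\dots,c_K$ are independent, and so are $z_0,\dots,z_K$.

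### A.3 Theorem 3.3, Step 2: Each $c_k$ is a function of $z_{\le k}$

By (2), the law of $z_{\le k}$ does not involve $a_i$ for $i>k$. Assumption 3.2(a) gives:
$$\text{the law of } z_{\le k}(e,c),\ e\sim\nu,\ \text{depends on } c \text{ only through } c_{\le k}.\tag{5}$$
Since $c_{\le k}$ and $c_{>k}$ are independent under $Q_u$, it follows that
$$z_{\le k}\ \text{and}\ c_{>k}\ \text{are independent under every } Q_u.\tag{6}$$

*The case $k=0$.* By (5), the pair $(z_0,c_0)$ has the same law under $Q_u$ as $\big(z_0(e,c_0,0,\dots,0),c_0\big)$. The latter is a smooth function of $n$ real variables. Lemma A.1, applied to the map $z\mapsto(z_0,c_0)$, gives
$$m_0+\operatorname{rank}\frac{\partial c_0}{\partial z_{>0}}\le n .$$
Comparison with the true model shows that an optimal model has $m_0\ge n$. Hence $m_0=n$ and $c_0=T_0(z_0)$ for a smooth map $T_0$.

*The case $k\ge1$.* Suppose that $c_{<k}$ is a function of $z_{<k}$. For fixed $u$, the quantity $\ell_k=\log(q_k/p_k)$ is a function of $c$. By (4), it is also a function of $z_{\le k}$. By (5), it therefore depends only on $c_{\le k}$. Differentiating with respect to any coordinate $\zeta$ of $z_{>k}$ yields
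$$0=\nabla_{c_k}\ell_k\cdot\frac{\partial c_k}{\partial\zeta}\qquad\text{for all }u .$$
By Assumption 3.2(b), $\partial c_k/\partial\zeta$ vanishes on a dense set, and hence everywhere.

### A.4 Theorem 3.3, Step 3: Each $c_k$ is an invertible function of $z_k$

Let $k\ge1$, and write $c_k=T(z_k,w)$ with $w=z_{<k}$. Under $Q_u$, the block $z_k$ is independent of $w$, and by (6) so is $c_k$. Thus $T(\cdot,w)$ carries $\hat q_k(\cdot\mid u)$ to $q_k(\cdot\mid u)$ for almost every $w$, and by continuity for every $w$.

Lemma A.1, with $F$ the identity and $H=T(\cdot,w)$, gives $m_k\ge d_k$. Both sides sum to $d-n$ over $k\ge1$, so $m_k=d_k$. We next show that $T$ does not depend on $w$.

*If $d_k=1$,* then $\partial T/\partial z_k$ never vanishes. Otherwise, an interval of length $\delta$ around a critical point, with mass of order $\delta$, would be mapped into an interval of mass $o(\delta)$. The derivative therefore has the same sign for all $(z_k,w)$. There is only one increasing and one decreasing map between two given positive densities on $\mathbb R$, so $T$ does not depend on $w$.

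*If $d_k\ge2$,* put $L_i=q_i(c_i\mid u)/q_i(c_i\mid u')$ and define $\hat L_i$ in the same way from $\hat q_i$. Then
$$\prod_{i=0}^K L_i=\frac{dQ_u}{dQ_{u'}}=\prod_{i=0}^K\hat L_i .$$
Take conditional expectations given $z_{\le j}$ under $Q_{u'}$. On both sides, the factors with $i\le j$ are functions of $z_{\le j}$, by Step 2. The product of the other factors has mean one and is independent of $z_{\le j}$, by (6) and Step 1. Hence $\prod_{i\le j}L_i=\prod_{i\le j}\hat L_i$ for every $j$, and so $L_k=\hat L_k$. Differentiating in $w$ gives
$$(\nabla_{c_k}\log L_k)^{\top}\,\frac{\partial T}{\partial w}=0\qquad\text{for all }u,u'.$$
By Assumption 3.2(c) and continuity, $\partial T/\partial w=0$.

In both cases $c_k=T_k(z_k)$. The map $T_k:\mathbb R^{d_k}\to\mathbb R^{d_k}$ has full rank because $z\mapsto c_k$ does, so its fibres are discrete. Each fibre is the image of an affine subspace $\{c_k=\text{const}\}$ under the continuous map $x\mapsto z_k$. It is therefore nonempty and connected, and so is a single point. Thus $T_k$ is a diffeomorphism.

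### A.5 Theorem 3.3, Step 4: The graphs agree

Reparametrize each block so that $z_i=c_i$ for $i\ge1$, which changes no parent set. Then $\hat q_i=q_i$, since both are the marginal of $Q_u$ on this block. By (4), also $\hat p_i=p_i$.

The learned mechanisms are thus the true ones, with $T_0(z_0)$ substituted for $c_0$ in both time steps. Since $T_0$ is onto, they depend on a block $z_j$ exactly when the true ones depend on $c_j$. By (F1), the temporal parents agree and $\hat G$ contains $G$. The true model also has $m_0=n$, so minimality of the number of edges gives $\hat G=G$. This proves Theorem 3.3. ∎

### A.6 Proof of Proposition 3.1

All integrals are over $(-1,1)$. We have $|\varphi|\le\frac12$. The moment $\int s^k\varphi(s)\,ds$ is zero for even $k$ and equals $\frac{k-1}{(k+2)(k+4)}$ for odd $k$.

**The system.** Put $v=y+s(y^2-1)/4$. Since $\partial v/\partial y=1+sy/2>0$ and $v=\pm1$ at $y=\pm1$, the map $(s,y)\mapsto(s,v)$ is a diffeomorphism of the square. Write $y=\eta(s,v)$. In the coordinates $(C_1,C_2)=(s,v)$, the density (3) becomes
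$$\tfrac12\big(1+\varphi(s)\big)^{1-a_1}\cdot\tfrac12\big(1+\varphi(\eta(s,v))\big)^{1-a_2}.$$
Both factors are normalized, because $\int\varphi=0$ and $\int\varphi(\eta)\,dv=\int\varphi(y)(1+sy/2)\,dy=0$. Each intervention makes its target uniform, and all four patterns occur. Applying $\operatorname{artanh}$ to each variable gives smooth densities with full support on $\mathbb R$.

**No symmetries.** A smooth invertible map that preserves the uniform law on $(-1,1)$ is $\pm\mathrm{id}$. By continuity, the sign cannot depend on the other variable. The reflection preserves neither $1+\varphi(s)$ nor $1+\varphi(\eta(0,v))=1+\varphi(v)$. Hence the original Assumption 4 holds.

**Faithfulness.** Each time step has the graph $I_1\to C_1\to C_2\leftarrow I_2$, without confounders. We check every d-connected pair.

- Given $C_1$ and any other variables, the odds of $I_1=0$ are $1+\varphi(s)$. So $I_1$ and $C_1$ are dependent under every conditioning.
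- Given $C_1$ and $C_2$, with or without $I_1$, the odds of $I_2=0$ are $1+\varphi(\eta(s,v))$. This varies with both $s$ and $v$, so $I_2$ depends on each of $C_1,C_2$ given the other.
- The conditional density of $v$ given $s$ varies with $s$, both when $I_2=0$ and when $I_2$ is averaged out. So $C_1$ and $C_2$ are dependent under every conditioning.

The remaining cases do not involve $C_1$. The density of $v$ given $a$ is
$$\tfrac12\Big(1+(1-a_2)\big(M(v)+(1-a_1)N(v)\big)\Big),$$
where $M=\frac12\int\varphi(\eta)\,ds$ and $N=\frac12\int\varphi(s)\varphi(\eta)\,ds$. Both extend smoothly to $v=1$, where $M=\frac12$ and $N=0$. Thus $C_2$ depends on $I_2$, with or without conditioning on $I_1$. Expanding a geometric series and using the moments above gives
$$N'(1)=\frac32\int\frac{\varphi(s)}{1+s/2}\,ds<0 ,$$
so $N\not\equiv0$. Hence $C_2$ depends on $I_1$, with or without conditioning on $I_2$, and $I_1$ depends on $I_2$ given $C_2$. This exhausts the d-connected pairs.

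**The reversed model is optimal.** By the symmetry of (3), the coordinates
$$z_2=y,\qquad z_1=s+\frac{y(s^2-1)}4$$
give an exact model with the single edge $z_2\to z_1$. Here $C_2$ is not a function of $z_2$.

Every exact model satisfies (4). Both ratios are nonconstant, so $z_1$ and $z_2$ are nonempty, which leaves $z_0$ empty. All exact models therefore tie in information content, however it is measured.

An exact model without edges would, by (4), make $\varphi(s)$ and $\varphi(y)$ independent under $a=(1,1)$. However, $B=\{\varphi>\frac14\}$ is a nonempty open subset of $(0,1)$, and the indicators of $s\in B$ and $y\in B$ have covariance $\frac18\big(\int_B s\,ds\big)^2>0$. So one edge is the minimum, and the reversed model is optimal. ∎

### A.7 Proof of Proposition 4.1

The gradients in (b) and (c) are $(\beta-1)\theta_i(u)-f_i$ and $\beta(\theta_i(u)-\theta_i(u'))$. They span wherever required, because $\theta$ is onto.

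For (a), put $F(c)=\int\psi(Y(e,c))\,\nu(e)\,de$, where $\psi$ is bounded and continuous. The mean of $F$ is unchanged by flipping $a_i$, and we must show that $F$ does not depend on $c_i$.

Let $\xi$ be standard Gaussian. We use two standard facts about the smoothing $\theta\mapsto\mathbb E F(\theta+\xi)$ of a bounded continuous function: it is real analytic, and it determines $F$. In particular, if the smoothing does not depend on a coordinate, neither does $F$.

*Case 1.* Compare the pattern $(1,\dots,1)$ with the one that spares only $i$. Under both, the other blocks $c_{-i}$ have the same Gaussian law, whose mean is arbitrary even when $\theta_i$ is fixed. So for every $c_{-i}$, the function $g(r)=\mathbb E F(c_{-i},r+\xi)$ satisfies
$$g(\beta\theta_i)=g(\theta_i+f_i)\qquad\text{for all }\theta_i .$$
Thus $g$ is invariant under $r\mapsto\beta(r-f_i)$. This map or its inverse is a contraction, so the continuous function $g$ is constant. Hence $F$ does not depend on $c_i$.

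*Case 2.* Write $F=\tilde F(\varepsilon)$ in the coordinates $\varepsilon_0=c_0$ and $\varepsilon_j=c_j-f_j(c_{\mathrm{pa}(j)})$. The mean of $F$ does not involve $\theta_i$ when $a_i=1$, and hence not under any pattern. Without interventions, $\varepsilon\sim\mathcal N(\theta,\mathrm{Id})$, so $\tilde F$ does not depend on $\varepsilon_i$.

Now intervene only on a child $j$ of $i$. Then $\varepsilon_{-j}\sim\mathcal N(\theta_{-j},\mathrm{Id})$ and $\varepsilon_j=\xi-f_j$, where $f_j$ is a function of $\varepsilon_{-j}$. So $\mathbb E_\xi\tilde F(\varepsilon_{-j},\xi-f_j)$ does not depend on $\varepsilon_i$. But $f_j$ is strictly increasing in $\varepsilon_i$. The analytic function $r\mapsto\mathbb E_\xi\tilde F(\varepsilon_{-j},\xi+r)$ is therefore constant on an interval, and so everywhere. Hence $\tilde F$ does not depend on $\varepsilon_j$ for any child $j$ of $i$. The remaining coordinates of $\varepsilon$ do not involve $c_i$. ∎

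The example of Section 4.2 is checked in the same way. Comparing no intervention with an intervention on $i$ alone shows that the smoothing of $F$ is invariant under $u_i\mapsto 2u_i+\sum_{j\ne i}u_j$. The inverse of this map is a contraction in $u_i$, which gives (a). The gradient in (b) is $\lambda$, and (c) is vacuous.
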